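\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dir}{\textnormal{\textsc{Dir}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Cautious Optimizers on Time-Varying Max-Norm Contractions:\\ A Quasi-Polynomial Speed Limit for Element-Wise Updates}
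\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam, Lion and their unnormalized cautious variants update each coordinate from its own gradient history. We nearly determine how fast such \emph{element-wise} optimizers can be when the gradients are residuals of time-varying max-norm contractions with a common fixed point. This class contains discounted Bellman equations and diagonally dominant minibatch losses with a common minimizer. In dimension $d$, with contraction factor $1-1/H$, linear momentum methods need $\Omega(H)$ steps. We construct a cautious element-wise optimizer that reaches error $\varepsilon$ in $d^{O(\log\log H)}\log(1/\varepsilon)$ steps. Our main result is a \textbf{nearly matching lower bound}. For large $d$ and $\sqrt{\log d}\le\log\log H\le d^{1/13}$, every element-wise optimizer needs $d^{\Omega(\log\log H/\log\log\log H)}$ steps to reach constant error, even with shared randomness and unlimited memory. The barrier disappears if the coordinates share one mask count per step: with unlimited local computation, $O(d^2\log(H/\varepsilon))$ steps then suffice. Both upper bounds use a multi-step comparison theorem for this class, which says that $d$ masked steps toward any proposal end at least as close to the solution as the proposal.
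\end{abstract}

\section{Introduction}

\begin{algorithm}[h]
\caption{Follow a proposal cautiously}
\label{alg:follow}
\begin{flushleft}\ttfamily
\# param p, fixed proposal y; repeat d times, each with a fresh grad g\\
u = p - y\\
p.sub\_(u * (u * g > 0))
\end{flushleft}
\end{algorithm}

The standard optimizers of deep learning are element-wise. Momentum, Adam and Lion keep a few numbers per parameter, and one parameter affects another only through the gradient. \citet{liang2024} improve these methods by masking every coordinate on which the proposed update $\bu_t$ disagrees with the current gradient $\bg_t$:
\begin{equation}\label{eq:cautious}
\bw_t=\bw_{t-1}-\bu_t\circ\ind(\bu_t\circ\bg_t>0).
\end{equation}
Here $\circ$ is the element-wise product, and the step size is absorbed into $\bu_t$. They also rescale the step using the number of unmasked coordinates. This count is the only quantity in their method that is shared between coordinates.

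Their discrete-time comparison with the base optimizer covers a single step. They ask whether it extends to many steps, and point out that it cannot for arbitrary losses. They also ask for rigorous improvements in convergence rate, and for applications to reinforcement learning. These questions lead to a larger one: \emph{how much speed can be gained by masks, or by any other element-wise modification of an optimizer?}

We study this question in the geometry of dynamic programming. The gradient is a residual
\[
\bg_t=\bw_{t-1}-T_t(\bw_{t-1}),
\]
where each $T_t$ contracts the max-norm distance to a common point $\bw^*\in[-1,1]^d$ by a factor $1-1/H$. The operator may change at every step, as a minibatch loss does. The horizon $H$ plays the role of a condition number. Masks fit this geometry because $\bg_t$ has the correct sign on the coordinates whose error is nearly the largest. On the other coordinates its sign can be wrong, and a coordinate is not told which case applies.

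\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Optimizer class & Steps to reach error $1/2$ & At $H=2^d$\\
\midrule
Linear momentum, best schedule & $\Theta(H)$ & $\Theta(2^d)$\\
Element-wise, lower bound & $d^{\Omega(\lambda/\log\lambda)}$ & $d^{\Omega(\log d/\log\log d)}$\\
Element-wise and cautious, upper bound & $d^{O(\lambda)}$ & $d^{O(\log d)}$\\
Cautious, one shared count per step & $O(d^2\log H)$ & $O(d^3)$\\
\bottomrule
\end{tabular}
\caption{Worst-case step counts on time-varying max-norm contractions, where $\lambda=\log\log H$. The second row assumes that $d$ is large and $\sqrt{\log d}\le\lambda\le d^{1/13}$. The last row does not limit local computation.}
\label{tab:main}
\end{table}

Our contributions, summarized in Table~\ref{tab:main}, are as follows.
\begin{itemize}
\item We prove a superpolynomial lower bound for \emph{all} element-wise optimizers on this class (Theorem~\ref{thm:lower}). At $H=2^d$ it remains superpolynomial even if the coordinates may share $d^{o(1)}$ bits in total.
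\item We prove a multi-step comparison theorem (Theorem~\ref{thm:follow}). Holding each proposal for $d+1$ masked steps makes any deterministic optimizer cautious and preserves its worst-case error guarantee on this class.
\item We construct a cautious element-wise optimizer that nearly meets the lower bound (Theorem~\ref{thm:upper}). We also show that one shared mask count per step brings the number of steps down to a polynomial in $d$ and $\log H$ (Proposition~\ref{prop:count}).
\end{itemize}
The lower bound uses operators that change over time, and we do not claim it for one fixed operator. The upper bounds concern optimizers built for the purpose. They are not rates for C-AdamW, and we report no experiments.

\section{Theory}

Section~\ref{sec:setup} defines the problem and the optimizer classes. Section~\ref{sec:follow} gives the comparison theorem, and Section~\ref{sec:upper} the fast cautious optimizer. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:count} treats the shared count. All proofs are in the appendix.

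\subsection{Contractions and Element-Wise Optimizers}\label{sec:setup}

Throughout, $\norm{\cdot}$ is the max norm, $\log$ is the natural logarithm, and $\sign(0)=0$. Let $d\ge2$, $H\ge2$ and $\gamma=1-1/H$. An \emph{instance} consists of a point $\bw^*$ with $\norm{\bw^*}\le1$ and maps $T_1,T_2,\ldots$ on $\RR^d$ such that
\begin{equation}\label{eq:contract}
\err(T_t(\bw))\le\gamma\err(\bw)\quad\text{for all $t$ and $\bw$},\qquad\text{where }\err(\bw):=\norm{\bw-\bw^*}.
\end{equation}
An optimizer knows $d$ and $H$ and starts at $\bw_0=0$. In step $t$ it receives $\bg_t=\bw_{t-1}-T_t(\bw_{t-1})$ and chooses $\bw_t$. Our upper bounds need only \eqref{eq:contract}. Our lower bounds use maps that are also $\gamma$-Lipschitz.

\begin{defn}
An optimizer is \emph{element-wise} if
\[
w_{t,i}=F_{t,i}(\omega;\,g_{1,i},\ldots,g_{t,i})
\]
for measurable functions $F_{t,i}$ and a shared random seed $\omega$ that is independent of the instance. An optimizer is \emph{cautious} if every step has the form \eqref{eq:cautious} for some $\bu_t$.

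A deterministic element-wise optimizer is \emph{symmetric} if $F_{t,i}$ is odd and does not depend on $i$. It is \emph{sign-based} if $F_{t,i}$ depends only on the signs of its arguments.
\end{defn}

There is no restriction on memory, computation or continuity. The element-wise class contains AdamW and Lion under all predetermined schedules, together with their masked versions without the rescaling. It excludes global gradient clipping and matrix preconditioners.

We first record a baseline. Call an optimizer \emph{linear} if $\bw_t=-\sum_{j\le t}a_{t,j}\bg_j$ for scalars $a_{t,j}$ fixed in advance. Polyak and Nesterov momentum are linear. So is value iteration, $\bw_t=T_t(\bw_{t-1})$, which has error at most $\gamma^t$.

\begin{prop}\label{prop:linear}
For every linear optimizer and every $t$, there is an instance with $\gamma$-Lipschitz affine maps on which $\err(\bw_t)\ge\gamma^t$.
\end{prop}

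\subsection{Cautious Dynamics over Many Steps}\label{sec:follow}

Call $\bs\in\{-1,0,1\}^d$ a \emph{valid sign vector at} $\by$ if
\begin{equation}\label{eq:valid}
s_i=\sign(y_i-w_i^*)\qquad\text{whenever}\qquad|y_i-w_i^*|>\gamma\err(\by).
\end{equation}
By \eqref{eq:contract}, the sign of a residual evaluated at $\by$ is valid. The mask may prevent a cautious optimizer from ever reaching $\by$. It nevertheless obtains both the accuracy of $\by$ and a residual for $\by$.

\begin{thm}\label{thm:follow}
Assume \eqref{eq:contract}. Fix $\by\in\RR^d$, and run \eqref{eq:cautious} with $\bu_t=\bw_{t-1}-\by$ from an arbitrary $\bw_0$. Then:
\begin{enumerate}
\item[(a)] $\err(\bw_t)\le\err(\by)$ for every $t\ge d$.
\item[(b)] The vector $\hat\bg=\by-\bw_d+\bg_{d+1}$ satisfies $\err(\by-\hat\bg)\le\gamma\err(\by)$.
\item[(c)] Let $s_i=\sign(g_{d+2,i})$ if $w_{d+1,i}=y_i$, and $s_i=\sign(y_i-w_{d+1,i})$ otherwise. Then $\bs$ is valid at $\by$.
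\end{enumerate}
Consequently, if a deterministic optimizer has error at most $\varepsilon$ after $N$ steps on every instance, then a cautious optimizer does so after $(d+1)N+d$ steps. The second optimizer is element-wise if the first is.
\end{thm}

\subsection{A Fast Cautious Optimizer}\label{sec:upper}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $d,H\ge2$ and $\varepsilon\in(0,1/2]$, a deterministic, symmetric, sign-based, cautious element-wise optimizer reaches error at most $\varepsilon$ on every instance in at most
\[
\Bigl(2+\frac{\log H}{\log d}\Bigr)^{C\log d}\log\frac1\varepsilon
\]
steps. It stores $O(\log H)$ numbers per coordinate.
\end{thm}

For $H\ge16$ the bound is $d^{O(\log\log H)}\log(1/\varepsilon)$. In fixed dimension it is polylogarithmic in $H$, whereas Proposition~\ref{prop:linear} gives $\Omega(H)$ for linear momentum.

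One residual gives correct signs on a band of relative width $1/H$ below the largest error. The optimizer widens this band recursively until a step of constant relative size is safe. Its tool is a second alignment test, which compares a candidate sign with the accumulated update of that coordinate. Algorithm~\ref{alg:dir} in the appendix gives the pseudocode.

\subsection{A Speed Limit for Element-Wise Optimizers}\label{sec:lower}

We prove the lower bound for a larger class. An element-wise optimizer has \emph{$b$ bits of advice} if all the functions $F_{t,i}$ also receive a common string in $\{0,1\}^b$, which may depend on the seed and on the entire instance. This covers any scheme that broadcasts $b$ bits in total at predetermined times, because its transcript can be supplied as advice.

\begin{thm}[Main result]\label{thm:lower}
Let $d$ exceed an absolute constant, and let $b\ge0$ be an integer. Put $\lambda=\log\log H$ and $\beta=b+\lambda+\log d$. Assume $\log H\ge(\log d)^4$ and $\beta\le d^{1/12}$. Then there is a distribution over instances with $\gamma$-Lipschitz maps on which every element-wise optimizer with $b$ bits of advice satisfies, with probability at least $3/4$,
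\begin{equation}\label{eq:lower}
\err(\bw_t)>\frac12\qquad\text{for all }t\le d^{\,\lambda/(18\log\beta)}.
\end{equation}
\end{thm}

Take $b=0$ and $\sqrt{\log d}\le\lambda\le d^{1/13}$. For large $d$ the hypotheses hold and $\log\beta=O(\log\lambda)$. The optimal exponent of $d$ therefore lies between $\Omega(\lambda/\log\lambda)$ and $O(\lambda)$. If instead $H=2^d$ and $b=d^{o(1)}$, the exponent in \eqref{eq:lower} tends to infinity. In particular, no element-wise optimizer has a worst-case step count polynomial in $d$ and $\log H$.

\paragraph{Idea of the proof.}
The instance answers with a prepared sequence of points $\bc_1,\bc_2,\ldots$ whose errors are bounded by decreasing levels $\Lambda_1>\Lambda_2>\cdots>1/2$. It can continue to do so as long as each $\bw_t$ has error at least $\Lambda_t$. We arrange that many coordinates of $\bc_t-\bw^*$ equal exactly $\pm\Lambda_t$, and that none of them can infer its sign from its own history. One of them then fails to improve on $\bc_t$.

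Hiding the signs requires a separation of scales. Only about $\log H$ scales are available, so we reuse them along a tree whose leaves are the time steps. The remaining obstacle is that the levels are common to all coordinates, so their guesses are correlated and could all be right together. We make this exponentially unlikely by exposing each coordinate to only a sparse random part of the common data.

\subsection{The Role of a Shared Count}\label{sec:count}

A \emph{counting} optimizer is element-wise, except that in each step every coordinate computes one bit and all coordinates learn the sum of these bits. The rescaling of \citet{liang2024} uses this operation, with the bits $\ind(\bu_t\circ\bg_t>0)$. We allow other choices of the bits.

\begin{prop}\label{prop:count}
For $\varepsilon\in(0,1/2]$, a deterministic cautious counting optimizer with unlimited local memory and computation reaches error at most $\varepsilon$ on every instance in $O(d^2\log(H/\varepsilon))$ steps.
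\end{prop}

This follows by running the centerpoint method of \citet{chen2024} through Theorem~\ref{thm:follow}. It shows that the barrier in Theorem~\ref{thm:lower} comes from the isolation of the coordinates, since the same time-varying instances become easy once a count is shared.

\section{Applications}

\subsection{Bellman Equations}

The Bellman operators of discounted Markov decision processes and zero-sum stochastic games are max-norm contractions, with $\gamma$ the discount factor. After scaling the values to $[-1,1]$, our upper bounds apply to them, with one exact Bellman evaluation per step. For symmetric optimizers, the lower bound already holds for policy evaluation with changing transitions and rewards.

\begin{cor}\label{cor:bellman}
Assume the hypotheses of Theorem~\ref{thm:lower} with $b=0$. For every deterministic symmetric element-wise optimizer in dimension $2d$, the bound \eqref{eq:lower} holds on an instance of the form $T_t(\bw)=\bm r_t+\gamma P_t\bw$ with row-stochastic matrices $P_t$.
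\end{cor}

\subsection{Diagonally Dominant Minibatch Losses}

Let $\loss_1,\loss_2,\ldots$ be $C^2$ losses with a common minimizer $\bw^*\in[-1,1]^d$. Suppose that all their Hessians $Q$ satisfy
\begin{equation}\label{eq:dd}
Q_{ii}\le1,\qquad Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge\mu,
\end{equation}
where $0<\mu\le1/2$. Then $T_t(\bw)=\bw-\nabla\loss_t(\bw)$ satisfies \eqref{eq:contract} with horizon $1/\mu$, and $\bg_t$ is the minibatch gradient. Our upper bounds apply. For sign-based optimizers, so does the lower bound.

\begin{cor}\label{cor:convex}
Assume the hypotheses of Theorem~\ref{thm:lower} with $b=0$. For every deterministic sign-based element-wise optimizer, the bound \eqref{eq:lower} holds on a sequence of strongly convex quadratic losses that have a common minimizer in $[-1,1]^d$ and satisfy \eqref{eq:dd} with $\mu=1/(4dH)$.
\end{cor}

\section{Related Work}

We discuss alignment masks, algorithms for contractions, and lower bounds for restricted classes of methods.

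\paragraph{Cautious Optimizers and Their Variants}
\citet{liang2024} introduced the mask and proved Hamiltonian descent and one-step comparison results. Grams \citep{cao2024}, MGUP \citep{chang2026} and cautious weight decay \citep{chen2025} use related sign tests. \citet{chang2026} also give a stochastic example on which cautious Adam fails to converge. These works analyze particular update rules, while Theorem~\ref{thm:lower} concerns all element-wise rules at once.

\paragraph{Value Iteration and Contractions}
\citet{goyal2023} accelerate the evaluation of reversible policies by momentum. They also give a lower bound for first-order methods when the number of steps is below the number of states; see also \citet{lee2023}. Our lower bound holds for superpolynomially more steps than there are states.

For one fixed max-norm contraction and unrestricted algorithms, \citet{chen2024} obtained polynomial query complexity. \citet{feodorov2026} gave a subexponential-time algorithm, and \citet{soleymani2026} one with running time $\log(1/\varepsilon)^{O(\log^2d)}$. Polynomial time is now known, through work of OpenAI as presented by \citet{fearnley2026}. Theorem~\ref{thm:upper} does not improve the unrestricted running time. Its content is the rate under the element-wise and cautious restrictions, where Theorem~\ref{thm:lower} rules out a polynomial bound.

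The recursion behind Theorem~\ref{thm:upper} places one full-budget call between two runs of cheaper calls. This pattern is due to \citet{parys2019}. The use of shrinking scales and reweighted coordinate masses follows the approach of OpenAI's quasi-polynomial algorithms for mean-payoff games \citep[see][]{openai2026}, and the reweighting step is that of boosting \citep{freund1997}.

\paragraph{Lower Bounds for Restricted Methods}
Limits on agents that see only their own data are classical in game theory \citep{hart2003,hart2010}. Closest in form to our result is the quasi-polynomial lower bound of \citet{czerwinski2019} for separating automata in parity games. That is a bound on the number of automaton states. Ours is a bound on steps, with unlimited memory and randomization. Our concentration step is a weighted form of the read-$k$ tail bound of \citet{gavinsky2015}, which we derive from the inequality of \citet{finner1992}.

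\section{Conclusion}

On time-varying max-norm contractions, requiring a deterministic optimizer to be cautious costs at most a factor $O(d)$ in steps. Requiring it to be element-wise can cost a superpolynomial factor, and a cautious optimizer comes close to the best element-wise rate in the range of Table~\ref{tab:main}. Three questions remain: (1) whether the gap of $\log\log\log H$ between the exponents can be closed; (2) what the element-wise complexity is for one fixed operator; (3) whether a simple optimizer with little memory can use the mask count to reach a polynomial rate.

\appendix
\section{Appendix}

The proofs follow the order of the main text.
\begin{itemize}
\item \textbf{Linear Optimizers} (\ref{app:linear}): Proposition~\ref{prop:linear}.
\item \textbf{Cautious Dynamics} (\ref{app:follow}): Theorem~\ref{thm:follow}.
\item \textbf{The Fast Optimizer} (\ref{app:upper}): pseudocode and Theorem~\ref{thm:upper}.
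\item \textbf{The Lower Bound} (\ref{app:lower}): Theorem~\ref{thm:lower}. This part is independent of the others.
\item \textbf{The Shared Count} (\ref{app:count}): Proposition~\ref{prop:count}.
\item \textbf{Applications} (\ref{app:cor}): Corollaries~\ref{cor:bellman} and~\ref{cor:convex}.
\end{itemize}

\subsection{Linear Optimizers}\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $\bw^*=\bm1$ and $T_j(\bw)=\bw^*+\zeta_j(\bw-\bw^*)$. Then $\bw_t-\bw^*=e_t\bm1$, where
\[
e_t=-1-\sum_{j\le t}a_{t,j}(1-\zeta_j)e_{j-1}.
\]
Since $e_{j-1}$ depends only on $\zeta_1,\ldots,\zeta_{j-1}$, induction shows that $e_t$ is affine in each $\zeta_j$ separately. It equals $-1$ when all $\zeta_j=1$.

Every real affine function $p$ satisfies $\max\{|p(\gamma)|,|p(-\gamma)|\}\ge\gamma|p(1)|$. Applying this to one variable at a time gives $\zeta\in\{\pm\gamma\}^t$ with $|e_t|\ge\gamma^t$.
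\end{proof}

\subsection{Cautious Dynamics}\label{app:follow}

\begin{proof}[Proof of Theorem~\ref{thm:follow}]
(a) In each step a coordinate either stays fixed or jumps to $y_i$, where it then remains. If each of the first $d$ steps moves some coordinate, then $\bw_t=\by$ for all $t\ge d$.

Otherwise some step $\tau\le d$ moves nothing. Put $\bw=\bw_{\tau-1}$. We claim that $\err(\bw)\le\err(\by)$, and may assume $\err(\bw)>0$. Choose $i$ with $|w_i-w_i^*|=\err(\bw)$, and suppose by symmetry that $w_i>w_i^*$. By \eqref{eq:contract}, $g_{\tau,i}\ge(1-\gamma)\err(\bw)>0$. The coordinate did not move, so $u_{\tau,i}\le0$. Thus $y_i\ge w_i$, which proves the claim. Every coordinate of every later iterate agrees with $\bw$ or with $\by$, and (a) follows.

(b) We have $\by-\hat\bg=T_{d+1}(\bw_d)$. Apply \eqref{eq:contract} and (a).

(c) By symmetry it suffices to consider $i$ with $y_i-w_i^*>\gamma\err(\by)$. By \eqref{eq:contract} and (a),
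\[
T_t(\bw_{t-1})_i\le w_i^*+\gamma\err(\by)<y_i\qquad\text{for }t\ge d+1.
\]
If $w_{d+1,i}=y_i$, this gives $g_{d+2,i}>0$. Otherwise the coordinate did not move in step $d+1$. If we had $w_{d,i}>y_i$, then both $u_{d+1,i}$ and $g_{d+1,i}$ would be positive and it would have moved. Hence $w_{d+1,i}<y_i$. In both cases $s_i=1$.

For the last assertion, follow each query $\by$ of the base optimizer for $d+1$ steps, and give that optimizer the residual $\hat\bg$. By (b), the map that sends $\by$ to $\by-\hat\bg$ and all other points to $\bw^*$ satisfies \eqref{eq:contract}. The base optimizer is therefore running on an instance, and its $N$-th iterate has error at most $\varepsilon$. Follow that iterate for $d$ more steps and apply (a). All the added operations are element-wise.
\end{proof}

\subsection{The Fast Optimizer}\label{app:upper}

In this section a \emph{query} at $\by$ returns an arbitrary valid sign vector at $\by$. By Theorem~\ref{thm:follow}(c), a query can be carried out in $d+2$ cautious steps.

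The optimizer works in epochs. It keeps a center $\bx$ and a radius $R$, initially $\bx=0$ and $R=1$. Let $q=1.1$ and $k_0=\lceil\log_qd\rceil$. One epoch sets $\theta=R/(4H)$ and performs
\begin{equation}\label{eq:epoch}
\bx\gets\bx-\frac R{96}\,\Dir\Bigl(\bx,\frac R{48},0,k_0\Bigr),\qquad R\gets\frac{95}{96}R.
\end{equation}

\begin{algorithm}[h]
\caption{$\Dir(\by,r,\bz,k)$ with point $\by$, band width $r$, scores $\bz\in\mathbb Z^d$ and integer budget $k$}
\label{alg:dir}
\begin{algorithmic}[1]
\STATE \textbf{if} $k<0$ \textbf{then return} $\sign(\bz)$
\STATE \textbf{if} $r\le\theta$ \textbf{then return} the answer to a query at $\by$
\STATE $\delta\gets r/52$, \quad $\by_0\gets\by$
\FOR{$t=0,\ldots,155$}
\STATE $\bmm_t\gets\by_0-\by_t$ \hfill (accumulated update)
\STATE $\by_{t+1}\gets\by_t-\delta\,\Dir(\by_t,\,2\delta,\,\bz-\sign(\bmm_t),\,k-1)$
\ENDFOR
\STATE $\bs\gets\Dir(\by_{156},\,r/2,\,\bz,\,k)$ \hfill (middle call)
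\FOR{$t=156,\ldots,233$}
\STATE $\by_{t+1}\gets\by_t-\delta\,\Dir(\by_t,\,2\delta,\,\bz+2\bs,\,k-1)$
\ENDFOR
\STATE \textbf{return} $\sign(\by_0-\by_{234})$
\end{algorithmic}
\end{algorithm}

Every recursive call at least halves $r$, so the procedure terminates. By induction, all its queries lie within $6r$ of $\by$. Indeed, those of the middle call lie within $156\delta+3r=6r$, and the others within $234\delta+12\delta<6r$. Thus all queries of an epoch lie within $R/8$ of $\bx$.

Consider an epoch with $\err(\bx)\ge R/2$. Choose $\sigma_i\in\{\pm1\}$ with $\sigma_i(x_i-w_i^*)\ge0$, and define
\[
h_i(\by)=\sigma_i(y_i-w_i^*),\qquad M(\by)=\max_ih_i(\by),\qquad B_r(\by)=\{i:M(\by)-h_i(\by)\le r\}.
\]
We call $M(\by)-h_i(\by)$ the \emph{gap} of $i$. If $\norm{\by-\bx}\le R/8$, then $M(\by)\ge3R/8$ and all $h_i(\by)\ge-R/8$. Hence $M(\by)=\err(\by)$ and $\theta<(1-\gamma)M(\by)$. By \eqref{eq:valid}, every query of the epoch, at a point $\by$, therefore returns $\sigma_i$ for all $i\in B_\theta(\by)$.

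We use two facts about a step $\by'=\by-\delta\bm v$ with $\norm{\bm v}\le1$.
\begin{enumerate}
\item[(F1)] The step changes $M$ by at most $\delta$, and each gap by at most $2\delta$.
\item[(F2)] If $v_i=\sigma_i$ on $B_{2\delta}(\by)$, then $M(\by')=M(\by)-\delta$ and no gap increases.
\end{enumerate}
Fact (F1) holds because each $h_i$ changes by at most $\delta$. For (F2), the $h_i$ in the band fall by exactly $\delta$, the others end below $M(\by)-\delta$, and none falls by more than $\delta$.

Define the \emph{mass} of a set $A$ of coordinates by
\[
W_{\bz,k}(A)=\sum_{i\in A}q^{-\sigma_iz_i-k}.
\]
The mass appears only in the analysis. The optimizer never computes it.

\begin{lem}\label{lem:dir}
Consider any call $\Dir(\by,r,\bz,k)$ in an epoch with $\err(\bx)\ge R/2$. If $W_{\bz,k}(B_{12r}(\by))\le1$, then its output equals $\sigma_i$ for all $i\in B_r(\by)$.
\end{lem}

\begin{proof}
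We use induction over the recursion. If $k<0$, each $i\in B_r(\by)$ has $q^{-\sigma_iz_i-k}\le1$. Then $\sigma_iz_i\ge-k>0$, as required. If $k\ge0$ and $r\le\theta$, the query is correct on $B_r(\by)$.

In the remaining case put $S=B_{12r}(\by_0)$, $W=W_{\bz,k}$ and $M_t=M(\by_t)$. Since $12r=624\delta$, fact (F1) gives
\begin{equation}\label{eq:bands}
B_{24\delta}(\by_t)\subseteq S\quad(0\le t\le234),\qquad B_{6r}(\by_{156})\subseteq S.
\end{equation}
It suffices to show that $M_{234}<M_0-r$. For then each $i\in B_r(\by_0)$ has $h_i(\by_{234})<h_i(\by_0)$, which says that the returned sign is $\sigma_i$.

Call a step $t\le155$ \emph{bad} if
\[
W_{\bz-\sign(\bmm_t),\,k-1}\bigl(B_{24\delta}(\by_t)\bigr)>1.
\]
By induction, (F2) applies to every step $t\le155$ that is not bad. If there is no bad step, then $M_{234}\le M_0-156\delta+78\delta<M_0-r$.

Otherwise let $\tau$ be the last bad step, and put $A=B_{24\delta}(\by_\tau)$. Passing from $W$ to $W_{\bz-\sign(\bmm_\tau),k-1}$ multiplies the mass of $i$ by
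\[
q^{\,1+\sigma_i\sign(m_{\tau,i})}\in\{1,q,q^2\}.
\]
This has two consequences. First, $W(A)>q^{-2}$. Second, since $W(A)\le1$ by \eqref{eq:bands}, the factor exceeds $1$ for some $i\in A$. For that $i$ we have $\sigma_im_{\tau,i}\ge0$, so $h_i(\by_\tau)\le h_i(\by_0)\le M_0$. Hence $M_\tau\le M_0+24\delta$.

Apply (F1) to step $\tau$, and (F2) to the remaining steps of the first loop. This gives
\[
M_{156}\le M_0+25\delta,\qquad A\subseteq B_{26\delta}(\by_{156})=B_{r/2}(\by_{156}).
\]
By \eqref{eq:bands} and induction, the middle call returns $s_i=\sigma_i$ on $A$. Passing from $W$ to $W_{\bz+2\bs,k-1}$ therefore multiplies masses by $q^{-1}$ on $A$, and by at most $q^3$ elsewhere. Thus
\[
W_{\bz+2\bs,\,k-1}(S)\le q^{-1}W(A)+q^3\bigl(1-W(A)\bigr)\le q^{-3}+q^3-q<0.99.
\]
By \eqref{eq:bands} and induction, (F2) applies to all $78$ steps of the second loop. We obtain $M_{234}\le M_0+25\delta-78\delta=M_0-53\delta<M_0-r$.
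\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We check that an epoch preserves $\err(\bx)\le R$. If $\err(\bx)<R/2$, the new error is at most $R/2+R/96\le95R/96$. Otherwise Lemma~\ref{lem:dir} applies to the call in \eqref{eq:epoch}, because the total mass is $dq^{-k_0}\le1$. By (F2), the error falls by $R/96$.

After $\lceil96\log(1/\varepsilon)\rceil$ epochs we have $\err(\bx)\le\varepsilon$. Following $\bx$ for $d$ more steps gives a cautious iterate with error at most $\varepsilon$.

To count queries, let $Q(n,K)$ be their maximum number in a call with $r\le2^n\theta$ and $k=K-1$. Then $Q(n,0)=0$, $Q(0,K)\le1$, and
\[
Q(n,K)\le Q(n-1,K)+234\,Q(n-1,K-1).
\]
Pascal's rule gives $Q(n,K)\le234^K\binom{n+K}K$. For an epoch we may take $n=\lceil\log_2H\rceil$ and $K=k_0+1$, so that $10\log d\le K\le14\log d$. Therefore
\[
Q(n,K)\le\bigl(234e\,(1+n/K)\bigr)^K\le\Bigl(234e\Bigl(2+\frac{\log H}{\log d}\Bigr)\Bigr)^{14\log d}.
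\]
Multiplying by $d+2$ and by the number of epochs gives the stated bound.

The control flow depends only on $d$, $H$ and $\varepsilon$. Every vector operation applies the same rule to each coordinate, and residuals enter only through their signs. Negating all residuals negates all stored vectors. So the optimizer is element-wise, sign-based and symmetric. The recursion has depth at most $n$ and stores a constant number of vectors per level.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

We prove the following explicit statement, and choose its parameters at the end.

\begin{prop}\label{prop:explicit}
Let $n\ge2$, $k\ge1$ and $b\ge0$ be integers. Put $m=8(b+k\log n+3)$ and $\Gamma=16nk+1$. Assume
\[
d\ge(2m)^{k+1},\qquad H\ge2\,\Gamma^{nk}.
\]
Then there is a distribution over instances with $\gamma$-Lipschitz maps on which every element-wise optimizer with $b$ bits of advice satisfies, with probability at least $3/4$, $\err(\bw_t)>1/2$ for all $t\le n^k$.
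\end{prop}

\subsubsection{The Instance}

Consider the tree whose non-root nodes are the sequences $v=(v_1,\ldots,v_j)\in\{1,\ldots,n\}^j$ with $1\le j\le k$. Below, ``node'' always means a non-root node. Write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Identify the leaves, in lexicographic order, with the times $1,\ldots,N$, where $N=n^k$. Give node $v$ the scale
\[
a_v=\Gamma^{-(v_1+\cdots+v_j)}.
\]
Moving to a child or to a later sibling divides the scale by at least $\Gamma$. All scales are at least $\Gamma^{-nk}$.

\paragraph{Common data.} Draw independent lengths $L_v$, uniform on $[a_v,2a_v]$. Let $L=(L_v)_v$.

\paragraph{Private data.} For each coordinate $i$, make the following choices independently of one another, of the other coordinates, and of $L$. Draw $X_i$ uniformly from $[-1/2,1/2]$, and a fair sign $\sigma_i$. Declare each node \emph{active for $i$} with probability $1/m$. If $v$ is active, draw a fair sign and let $\xi_{v,i}$ be $L_v$ times that sign. If $v$ is inactive, draw $\xi_{v,i}$ uniformly from $[-a_v,a_v]$.

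\paragraph{Responses and levels.} For $1\le t\le N$, set
\[
w_i^*=X_i-\frac{\sigma_i}2,\qquad c_{t,i}=X_i+\sum_{v\preceq t}\xi_{v,i},\qquad\Lambda_t=\frac12+\sum_{v\preceq t}L_v,
\]
and put $\Lambda_0=3/4$. Each $w_i^*$ is uniform on $[-1,1]$. Since $|\xi_{v,i}|\le L_v$, we have $\err(\bc_t)\le\Lambda_t$. Define
\begin{equation}\label{eq:hard}
T_t(\bw)=\bw^*+(\bc_t-\bw^*)\min\Bigl\{1,\frac{\err(\bw)}{\Lambda_{t-1}}\Bigr\}\qquad(1\le t\le N),
\end{equation}
and let $T_t\equiv\bw^*$ for $t>N$.

\begin{lem}\label{lem:levels}
We have $\Lambda_t\le\gamma\Lambda_{t-1}$ for $1\le t\le N$. Every $T_t$ is $\gamma$-Lipschitz and fixes $\bw^*$.
\end{lem}

\begin{proof}
First, $\Lambda_1\le1/2+2/(\Gamma-1)\le5/8\le\gamma\Lambda_0$, because $H\ge6$.

For $t\ge2$, let $u$ be the highest node on the path to leaf $t-1$ that is not on the path to leaf $t$. The path to $t$ passes through the next sibling of $u$. Its lengths from that sibling downward sum to at most $2a_u(\Gamma^{-1}+\Gamma^{-2}+\cdots)$. Hence
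\[
\Lambda_{t-1}-\Lambda_t\ge a_u-\frac{2a_u}{\Gamma-1}\ge\frac{a_u}2\ge\frac1H\ge\frac{\Lambda_{t-1}}H.
\]
Finally, the map \eqref{eq:hard} fixes $\bw^*$ and has Lipschitz constant at most $\Lambda_t/\Lambda_{t-1}$.
\end{proof}

\subsubsection{One Coordinate Cannot Learn Its Sign}

Fix a leaf $t$, with path $v^1\prec\cdots\prec v^k=t$. For $\sigma\in\{\pm1\}$, let $A_i^\sigma$ be the event that $\sigma_i=\sigma$ and that all $k$ path nodes are active for $i$ with sign $\sigma$. This event is independent of $L$ and has probability $\frac12(2m)^{-k}$. On it,
\begin{equation}\label{eq:top}
c_{t,i}-w_i^*=\sigma\Lambda_t.
\end{equation}

\begin{lem}\label{lem:twin}
Fix the lengths on the path to $t$, and leave all other lengths random. Let $P^\sigma$ be the law of $(c_{1,i},\ldots,c_{t,i})$ given these path lengths and $A_i^\sigma$. Then $P^+$ and $P^-$ are at total variation distance at most $1/4$.
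\end{lem}

\begin{proof}
Drop the index $i$, and put $D_j=\sum_{l=j}^kL_{v^l}$. On $A^\sigma$ we have $c_t=X+\sigma D_1$. Every leaf $t'<t$ satisfies $u\preceq t'$ for a unique earlier sibling $u$ of some path node $v^j$, and then
\[
c_{t'}=c_t+(\xi_u-\sigma D_j)+\sum_{u\prec v\preceq t'}\xi_v.
\]
So the history is one and the same function, for both values of $\sigma$, of the following variables:
\begin{enumerate}
\item[(i)] $X+\sigma D_1$;
\item[(ii)] $\xi_u-\sigma D_j$, for each $j$ and each earlier sibling $u$ of $v^j$;
\item[(iii)] $\xi_v$, for each proper descendant $v$ of one of these siblings.
\end{enumerate}
These variables are independent, because distinct off-path nodes have independent lengths and independent private choices. The laws in (iii) do not depend on $\sigma$.

Shifting a uniform distribution on an interval of length $a$ by $\Delta$ moves it by at most $|\Delta|/a$ in total variation. In (i) we have $D_1\le2/(\Gamma-1)$, so changing $\sigma$ costs at most $4/(\Gamma-1)$. In (ii) we have $D_j\le2a_u/(\Gamma-1)$. Since $L_u$ is random, $\xi_u$ is a mixture of the uniform distributions on $[-2a_u,-a_u]$, $[-a_u,a_u]$ and $[a_u,2a_u]$. Changing $\sigma$ therefore costs at most $2D_j/a_u\le4/(\Gamma-1)$.

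There are at most $1+k(n-1)\le nk$ variables in (i) and (ii). The total distance is at most $4nk/(\Gamma-1)=1/4$.
\end{proof}

\subsubsection{The Coordinates Rarely Guess Correctly Together}

Lemma~\ref{lem:twin} averages over the common lengths. To take a union bound over time, we need a statement that holds for nearly all lengths.

We use the inequality of \citet{finner1992}. Let $(Y_u)_{u\in U}$ be finitely many independent random variables. For each $S\subseteq U$, let $G_S$ be a bounded nonnegative measurable function of $(Y_u)_{u\in S}$. Suppose that $\alpha_S\ge0$ and $\sum_{S\ni u}\alpha_S=1$ for every $u$. Then
\[
\E\prod_SG_S^{\alpha_S}\le\prod_S(\E G_S)^{\alpha_S}.
\]

\begin{lem}\label{lem:tail}
Let $(p_S)$ be a probability distribution on the subsets of $U$ such that $\sum_{S\ni u}p_S=1/m$ for every $u$. Let $f=\sum_Sp_Sf_S$, where $f_S\in[0,1]$ depends only on $(Y_u)_{u\in S}$. Then
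\[
\Pr\bigl(f\le\E f-1/4\bigr)\le e^{-m/8}.
\]
\end{lem}

\begin{proof}
Take $G_S=\exp(\E f_S-f_S)$ and $\alpha_S=mp_S$. Hoeffding's lemma gives $\E G_S\le e^{1/8}$, so $\E\,e^{m(\E f-f)}\le e^{m/8}$. Markov's inequality bounds the probability by $e^{m/8-m/4}$.
\end{proof}

Fix a seed and an advice string. The \emph{scripted run} is the run of the resulting deterministic optimizer on the residuals $\tilde\bg_t=\tilde\bw_{t-1}-\bc_t$, with iterates $\tilde\bw_t$. Because the optimizer is element-wise, $\tilde w_{t,i}$ is a function of $(c_{1,i},\ldots,c_{t,i})$ alone.

\begin{lem}\label{lem:onetime}
For each $0\le t\le N$, we have $\Pr\bigl(\err(\tilde\bw_t)<\Lambda_t\bigr)\le2e^{-m/8}$.
\end{lem}

\begin{proof}
For $t=0$ the probability is $(3/4)^d\le e^{-m/8}$. Let $t\ge1$, and define
\[
E_i=\bigcup_{\sigma=\pm1}\Bigl(A_i^\sigma\cap\{\sigma(\tilde w_{t,i}-c_{t,i})\ge0\}\Bigr).
\]
By \eqref{eq:top}, the event $E_i$ implies $|\tilde w_{t,i}-w_i^*|\ge\Lambda_t$. Put
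\[
f(L)=\frac1{2d}\sum_{i=1}^d\sum_{\sigma=\pm1}\Pr\bigl(\sigma(\tilde w_{t,i}-c_{t,i})\ge0\bigm|L,A_i^\sigma\bigr).
\]
Then $\sum_i\Pr(E_i\mid L)=d(2m)^{-k}f(L)\ge mf(L)$. Given $L$, the events $E_i$ are independent. Therefore
\begin{equation}\label{eq:none}
\Pr\bigl(\err(\tilde\bw_t)<\Lambda_t\bigm|L\bigr)\le e^{-mf(L)}.
\end{equation}

Now fix the path lengths, and regard $f$ as a function of the other lengths. The events $\{\tilde w_{t,i}\ge c_{t,i}\}$ and $\{\tilde w_{t,i}\le c_{t,i}\}$ are determined by the history of coordinate $i$, and at least one of them occurs. Lemma~\ref{lem:twin} gives
\[
P^+(\tilde w_{t,i}\ge c_{t,i})+P^-(\tilde w_{t,i}\le c_{t,i})\ge\frac34.
\]
Hence $\E f\ge3/8$.

Let $U$ be the set of off-path nodes. In each term of $f$, condition further on the set $S\subseteq U$ of nodes that are active for that coordinate. Its law $(p_S)$ does not depend on $i$, $\sigma$ or $L$, and it contains each node with probability $1/m$. Given $S$, the history of the coordinate does not involve $L_u$ for $u\in U\setminus S$. Thus $f=\sum_Sp_Sf_S$, where $f_S\in[0,1]$ depends only on $(L_u)_{u\in S}$.

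By Lemma~\ref{lem:tail}, $\Pr(f\le1/8)\le e^{-m/8}$. This holds for all values of the path lengths, and hence unconditionally. Combining it with \eqref{eq:none} proves the lemma.
\end{proof}

\subsubsection{Completing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Fix the seed. Let $\mathcal G$ be the event that $\err(\tilde\bw_t)\ge\Lambda_t$ for all $0\le t\le N$ and all $2^b$ advice strings. By Lemma~\ref{lem:onetime} and the choice of $m$,
\[
\Pr(\mathcal G^c)\le2^b(N+1)\cdot2e^{-m/8}=\frac{2^{b+1}(N+1)}{e^{b+3}N}\le3e^{-3}<\frac14.
\]
On $\mathcal G$, the actual run agrees up to time $N$ with the scripted run for the advice string that it receives. Indeed, suppose that they agree up to time $t-1$. Then $\err(\bw_{t-1})\ge\Lambda_{t-1}$, so \eqref{eq:hard} gives $T_t(\bw_{t-1})=\bc_t$, and they agree at time $t$. Hence $\err(\bw_t)\ge\Lambda_t>1/2$ for all $t\le N$. Finally, average over the seed.
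\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\ell=\log H$, and choose
\[
n=\lfloor\sqrt\ell\rfloor,\qquad k=\Bigl\lfloor\frac{\log d}{3\log\beta}\Bigr\rfloor-1.
\]
Since $\beta\le d^{1/12}$, the fraction is at least $4$. So $k\ge\log d/(6\log\beta)$ and $1\le k\le\log d$.

For $\log d\ge16$ we have
\[
2m\le16(b+\lambda\log d+3)\le16\beta^2\le\beta^3,
\]
and therefore $(2m)^{k+1}\le d$. The assumption $\ell\ge(\log d)^4$ gives $nk\le\ell^{3/4}$. It also makes $\ell$ large when $d$ is large, so
\[
\log\bigl(2\Gamma^{nk}\bigr)\le\log2+\ell^{3/4}\log\bigl(16\ell^{3/4}+1\bigr)\le\ell.
\]
Thus Proposition~\ref{prop:explicit} applies. Since $n\ge\ell^{1/3}$ for large $\ell$,
\[
n^k\ge\exp\Bigl(\frac\lambda3\cdot\frac{\log d}{6\log\beta}\Bigr)=d^{\,\lambda/(18\log\beta)}.\qedhere
\]
\end{proof}

\subsection{The Shared Count}\label{app:count}

We use the centerpoint theorem of \citet{chen2024}, in the form given by \citet[Theorem~2.1 and Observation~2.3]{feodorov2026}. For every measurable subset $\mathcal X$ of an axis-parallel cube, there is a point $\by$ such that, for all $\bs\in\{\pm1\}^d$, the set
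\[
\mathcal H(\by,\bs)=\{\bx:s_i(x_i-y_i)=\norm{\bx-\by}\text{ for some }i\}
\]
contains at least half of the volume of $\mathcal X$.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $\eta=\varepsilon/(2H)$ and $r=\eta/(2H)$. All coordinates keep the same set $\mathcal X$, initially $[-2,2]^d$. A round takes $2d+1$ steps.
\begin{enumerate}
\item Choose a centerpoint $\by$ of $\mathcal X$ by a fixed rule, and follow it for $d$ steps, arriving at $\bw$.
\item Take one step with $\bu=0$, read the residual $\bg$, and count the coordinates with $|g_i|>2\eta$. If there are none, stay at $\bw$ forever.
\item Otherwise let $s_i=1$ if $y_i-w_i+g_i>0$, and $s_i=-1$ if not. Announce these signs through the count, one per step, in $d$ steps with $\bu=0$. Remove $\mathcal H(\by,\bs)$ from $\mathcal X$.
\end{enumerate}
By \eqref{eq:contract}, $\err(\bw)/H\le\norm\bg\le2\err(\bw)$. If the method stops, its error is therefore at most $2H\eta=\varepsilon$. If it does not, Theorem~\ref{thm:follow}(a) gives $\err(\by)\ge\err(\bw)>\eta$, and part (b) shows that $\bs$ is valid at $\by$.

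In the second case, let $\norm{\bx-\bw^*}\le r$, and let $i$ be any index with $|x_i-y_i|=\norm{\bx-\by}$. Then
\[
|y_i-w_i^*|\ge\err(\by)-2r>\gamma\err(\by).
\]
Validity gives $s_i(y_i-x_i)\ge\err(\by)-3r>0$, so $\bx\notin\mathcal H(\by,\bs)$. Hence $\mathcal X$ always has volume at least $(2r)^d$, while each completed round at least halves its volume. At most $d\log_2(8H^2/\varepsilon)$ rounds are completed.
\end{proof}

\subsection{Applications}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:bellman}]
Apply the construction of Section~\ref{app:lower} to $d$ coordinates that run the optimizer's rule, and fix an outcome in $\mathcal G$. In dimension $2d$, use the fixed point $\bar\bw^*=(\bw^*,-\bw^*)$ and the responses $(\bc_t,-\bc_t)$. By symmetry, the iterates are $(\bw_t,-\bw_t)$.

At time $t-1$, the error vector has an entry $M$ and an entry $-M$, where $M=\err(\bw_{t-1})\ge\Lambda_{t-1}$. By Lemma~\ref{lem:levels}, every entry of $(\bc_t,-\bc_t)-\bar\bw^*$ lies in $[-\gamma M,\gamma M]$. It is therefore $\gamma$ times a convex combination of those two entries. Use these combinations as the rows of $P_t$, and set $\bm r_t=\bar\bw^*-\gamma P_t\bar\bw^*$. The resulting operators fix $\bar\bw^*$ and produce the required responses for $t\le N$. Repeat the last operator afterward.
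\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
In the scripted run, the leaf variable $\xi_{t,i}$ has a density. It is independent of the earlier responses and of the other terms of $c_{t,i}$, taken jointly. So almost surely no residual has a zero entry. Fix an outcome in $\mathcal G$ with this property. It suffices to reproduce the signs of its residuals.

Fix $t\le N$. Put $\bm e=\bw_{t-1}-\bw^*$, $M=\norm{\bm e}$ and $\bs=\sign(\bg_t)$. Choose $j$ with $|e_j|=M$, and let $J=\{i:|e_i|\le\gamma M\}$. Then $j\notin J$, and $s_i=\sign(e_i)$ for all $i\notin J$. Writing $\bm1_i$ for the $i$-th unit vector, define
\[
Q_t=\mu I+\frac1{2d}\sum_{i\in J}\bm v_i\bm v_i^\top,\qquad\bm v_i=\bm1_i+s_is_j\bm1_j,\qquad\loss_t(\bw)=\frac12(\bw-\bw^*)^\top Q_t(\bw-\bw^*).
\]
This matrix is positive definite and satisfies \eqref{eq:dd}. Note that $\bm v_i^\top\bm e=e_i+s_iM$. For $i\in J$,
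\[
s_i(Q_t\bm e)_i=\mu s_ie_i+\frac{s_ie_i+M}{2d}\ge-\mu M+\frac M{2dH}>0.
\]
For the index $j$,
\[
s_j(Q_t\bm e)_j=\mu M+\frac1{2d}\sum_{i\in J}(s_ie_i+M)>0.
\]
For every other index, $s_i(Q_t\bm e)_i=\mu|e_i|>0$. Thus $\sign(\nabla\loss_t(\bw_{t-1}))=\bs$, and a sign-based optimizer has the same iterates on these losses up to time $N$. Repeat the last loss afterward.
\end{proof}

\end{document}
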